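# Every Rational Polytope Is the Chvátal-Gomory Closure of an Ellipsoid, up to Affine Equivalence

Claude

*Autonomous unpublished manuscript*

We show that every rational polytope is affinely equivalent to the Chvátal-Gomory closure of a rational ellipsoid of higher dimension, and to a face of the closure of some ball $\{x\in\mathbb R^n:\|x\|^2\le N\}$. Both can be built in polynomial time, even when the inequalities of the polytope are specified only by a nondeterministic circuit. Once the dimension is large enough in terms of the polytope, such a face appears in the closure of every sufficiently large homothetic copy of any convex body with $C^2$ boundary. Thus we obtain a converse, up to affine equivalence, to the theorem of Dadush, Dey and Vielma [6] that the closure of a strictly convex body is a rational polytope.

*Key words*: nonlinear integer programming; Chvátal-Gomory closure; universality; extension complexity

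*MSC2000 Subject Classification*: Primary: 90C10; Secondary: 52B20, 90C60

---

## 1. Introduction

Cutting planes are linear inequalities that keep the integer points of a convex set and remove part of the rest. The classical family is that of Chvátal-Gomory (CG) cuts [4, 13]. If $a$ is an integer vector and $\langle a,x\rangle\le\beta$ holds on a convex set $C$, then $\langle a,x\rangle\le\lfloor\beta\rfloor$ holds on $C\cap\mathbb Z^n$. The CG closure of $C$ is what remains when all such cuts are imposed. Schrijver [20] showed that finitely many cuts suffice for a rational polyhedron, and Dey and Vielma [9] did the same for a rational ellipsoid. Dadush, Dey and Vielma then proved the following.

**Theorem 1.1 ([6])** *The CG closure of a strictly convex body is a rational polytope.*

The hypothesis has since been weakened to cover all compact convex sets [7]; see also [3, 11]. We ask whether the conclusion can be strengthened.

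If the body may be chosen freely, there is little to ask, since an integral polytope is the closure of any body that wraps it tightly enough. But Theorem 1.1 is most surprising for bodies that look nothing like polytopes. An ellipsoid has only $O(n^2)$ parameters. The balls
$$B(n,N):=\{x\in\mathbb R^n:\|x\|^2\le N\},$$
which supply the examples in [6], have only two. One might expect their closures to have special faces, small extended formulations or efficient separation algorithms.

We show that none of this holds in general, the last assuming $\mathrm P\ne\mathrm{NP}$. Every rational polytope is affinely equivalent to the closure of an ellipsoid in a higher dimension. The construction is polynomial even for a polytope with exponentially many inequalities, provided that they have short coefficients and short certificates. Closures of rational ellipsoids always have such descriptions, so this determines their expressive power up to affine equivalence and polynomial changes in size. For instance, the matching polytope of any graph is an affine copy of the closure of a single ellipsoid of polynomial size.

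We then show that the same polytopes occur as faces for the balls $B(n,N)$. In high enough dimension they are unavoidable: they occur for every sufficiently large homothetic copy of any convex body with $C^2$ boundary.

The closest earlier results on CG closures are hardness theorems. For rational polyhedra, Eisenbrand [12] proved that membership in the closure is coNP-complete, and Cornuéjols and Li [5] proved that emptiness is NP-complete. Rothvoss's theorem on matchings [19] shows that the closure of a polytope can have extension complexity $2^{\Omega(\sqrt n)}$. Wei, Xu and Yu [23] obtain short certificates and hardness for a closure arising in integer quadratic programming. Universality theorems are known for other families, such as traveling salesman polytopes [2] and three-way transportation polytopes [8]. We know of no earlier universality theorem for closures of ellipsoids or balls.

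We use several known devices. Integer zeros of nonnegative quadratic functions belong to the theory of Delaunay polytopes [10], and Schymura, Seidel and Weltge [21] used a construction of this kind to bound the extension complexity of Voronoi cells. Removing large coefficients by repeated doubling is standard; see [8]. The triangular matrices in Section 5 follow the lattice approximation method of [18, 22].

The main difficulty is to intersect a closure with an affine subspace $V$ that has no integer points. Intersecting the body with $V$, as in [6, Section 5], gives an empty closure. Our new step is to make a single round of cuts derive the equations of $V$ while preventing that round from using them to strengthen other cuts.

Section 2 states the results and outlines the proofs. Section 3 bounds the size of the cuts needed for an ellipsoid. Section 4 contains the main construction, and Section 5 transfers it to balls and smooth bodies. The appendix contains the remaining proofs.

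## 2. Background and Proof Outline

A convex body is a compact convex set with nonempty interior, and $\sigma_C(a)=\max_{x\in C}\langle a,x\rangle$ is its support function. The empty set counts as a polytope and as a face. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_G=\sqrt{x^TGx}$. A *rational ellipsoid* is a set $\{x:\|x-c\|_G\le1\}$, where $c$ is rational and $G$ is rational and positive definite.

**Definition 2.1** *For a convex body $C\subseteq\mathbb R^n$ and $S\subseteq\mathbb Z^n$, let*
$$\mathrm{CGC}_S(C)=\{x\in\mathbb R^n:\langle a,x\rangle\le\lfloor\sigma_C(a)\rfloor\ \text{ for all }a\in S\},$$
*and let $\mathrm{CGC}(C)=\mathrm{CGC}_{\mathbb Z^n}(C)$.*

The closure commutes with *unimodular maps*, that is, affine bijections of $\mathbb R^n$ that map $\mathbb Z^n$ onto itself.

The next definition is the circuit form of the NP descriptions of Karp and Papadimitriou [15].

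**Definition 2.2** *A succinct description of a polytope $P\subseteq\mathbb R^d$ is a Boolean circuit whose input consists of a vector $(\alpha,\beta)\in\mathbb Z^d\times\mathbb Z$ in binary and some certificate bits, such that*
$$P=\{x:\langle\alpha,x\rangle\le\beta\ \text{ for every }(\alpha,\beta)\text{ accepted with some certificate}\}.$$

An explicit list of rational inequalities gives a succinct description of polynomial size. Our first result is the following.

**Theorem 2.1** *Both of the following can be done in polynomial time.*

*(i) Given a succinct description of a polytope $P\subseteq\mathbb R^d$, find a rational ellipsoid $E\subseteq\mathbb R^n$ and a rational affine map $g:\mathbb R^d\to\mathbb R^{n-d}$ such that*
$$\mathrm{CGC}(E)=\{(x,g(x)):x\in P\}.$$

*(ii) Given a rational ellipsoid $E$, find a succinct description of $\mathrm{CGC}(E)$.*

If we allow faces, then balls centered at the origin suffice.

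**Theorem 2.2** *Given a succinct description of a polytope $P$, one can find in polynomial time positive integers $n$ and $N$, with $N$ in binary, and an injective rational affine map that takes $P$ onto a face of $\mathrm{CGC}(B(n,N))$.*

If we give up polynomial size, then neither the radius nor the shape needs to be chosen carefully.

**Theorem 2.3** *For every rational polytope $P$ there is $n_0$ such that the following hold for every convex body $C\subseteq\mathbb R^n$ with $n\ge n_0$.*

*(i) If the boundary of $C$ is of class $C^2$, there is $R_0=R_0(C,P)$ such that, for all $R\ge R_0$ and all $h\in\mathbb R^n$, some face of $\mathrm{CGC}(RC+h)$ is affinely equivalent to $P$.*

*(ii) Some image of $C$ under an affine bijection has a CG closure affinely equivalent to $P$.*

The constructions also give lower bounds. The extension complexity of a polytope is the least number of facets of a polytope that projects onto it. Part (iii) below contrasts with the small extended formulations that approximate the ball itself [1].

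**Corollary 2.1** *In (i) and (ii), the dimension is part of the input and numbers are written in binary.*

*(i) Deciding whether the CG closure of a rational ellipsoid is empty is NP-complete.*

*(ii) Deciding whether a rational point belongs to $\mathrm{CGC}(B(n,N))$ is coNP-complete.*

*(iii) For infinitely many $n$ there is $N$ with $\log N\le n^{O(1)}$ such that $\mathrm{CGC}(B(n,N))$ has extension complexity $2^{\Omega(n/\log n)}$.*

The affine equivalences above do not preserve integer points. In fact, the ellipsoid constructed for Theorem 2.1(i) contains none. The following examples, verified in the appendix, show that we cannot ask for unimodular equivalence and cannot replace $C^2$ by $C^1$.

**Example 2.1** *No face of the CG closure of a rational ellipsoid, in any dimension, is a unimodular image of the triangle $\mathrm{conv}\{0,4e^1,4e^2\}$.*

**Example 2.2** *For every $n\ge3$ there is a strictly convex body $C\subseteq\mathbb R^n$ with $C^1$ boundary such that $\mathrm{CGC}(RC)$ is simplicial for arbitrarily large values of $R$. These closures have no quadrilateral face.*

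### 2.1 Proof Outline of Theorem 2.1

Let $D$ be an ellipsoid with $0$ in its interior. Let $\gamma$ be its gauge and $D^\circ$ its polar. Then $E=p+D^\circ$ is an ellipsoid, and
$$\sigma_E(\omega)=\langle\omega,p\rangle+\gamma(\omega).\tag{1}$$
Only integer vectors in or close to $D$ can therefore give cuts that pass near $p$. We design $D$ in three steps.

- **Step 1.** Choose an ellipsoid whose nonzero integer points are the accepting computations of the circuit. The corresponding cuts define a cone $\mathcal K$.
- **Step 2.** Find an affine subspace $V=\{z:Az=b\}$, with small integer coefficients, such that $\mathcal K\cap V$ is a tiny copy of $P$.
- **Step 3.** Write the residual $Az-b$ as a sum of many new vector variables, all of whose coordinates lie in $(-1,1)$ on the ellipsoid.

In Step 3, one round of cuts sets every summand to zero. A cut can use a fractional multiple of an equation only by giving different integer coefficients to the summands. We make the gauge grow with the variance of these coefficients, so that such a cut either passes far from $p$ or yields nothing new.

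### 2.2 Proof Outline of Theorems 2.2 and 2.3

If a body protrudes only slightly through a lattice hyperplane, then the closure of the section is a face of the closure of the body. Shallow sections of a smooth, positively curved body are nearly ellipsoids. We choose the hyperplane so that the section, in lattice coordinates, approximates the ellipsoid of Theorem 2.1.

For Theorem 2.2 this is an explicit calculation. In Theorem 2.3(i) the dilation and the translation are given to us, and we use Weyl's equidistribution theorem to position the section.

## 3. Size of the Cuts

This section follows the separation argument of [6, 9], keeping track of encoding lengths.

Let $E=\{x\in\mathbb R^n:\|x-c\|_G\le1\}$ be a rational ellipsoid. Put $\|a\|_*=\|a\|_{G^{-1}}$, so that $\sigma_E(a)=\langle a,c\rangle+\|a\|_*$. In polynomial time we can find an integer $\Lambda\ge n+10$ that is a common denominator of $G$, $G^{-1}$, $c$, $Gc$ and $c^TGc$, and satisfies
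$$\|\cdot\|_G\le\Lambda\|\cdot\|_\infty,\qquad\|\cdot\|_*\le\Lambda\|\cdot\|_\infty.$$
By duality, $\|\cdot\|_1\le\Lambda\|\cdot\|_*$ and $\|\cdot\|_1\le\Lambda\|\cdot\|_G$.

**Proposition 3.1** *Let $S=\{a\in\mathbb Z^n:\|a\|_*\le\Lambda^{16}\}$ and $\theta=\Lambda^{-36}$. Then $\mathrm{CGC}(E)=\mathrm{CGC}_S(E)$, and*
$$\lfloor\sigma_E(a)+\theta(\|a\|_*+1)\rfloor=\lfloor\sigma_E(a)\rfloor\qquad\text{for all }a\in S.\tag{2}$$

*Proof.* Put $\delta(x)=1-\|x-c\|_G^2$, and call $x$ *deep* if $\delta(x)\ge\Lambda^{-14}$. A deep point satisfies the cut of every integer vector $a\notin S$, because
$$\sigma_E(a)-\langle a,x\rangle\ge\|a\|_*\,\delta(x)/2\ge1.$$
Integer points of $E$ satisfy all cuts. It is therefore enough to show that each $x\in\mathrm{CGC}_S(E)$ is a convex combination of deep points and integer points of $E$.

For any point $\xi$ and any $s>0$, the inequality $\|a\|_*\le\|a\|_*^2/(2s)+s/2$ gives
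$$\sigma_E(a)-\langle a,\xi\rangle\le\frac{\|a-sG(\xi-c)\|_*^2}{2s}+\frac s2\,\delta(\xi).\tag{3}$$
The cuts of the vectors $\pm e^i$ give $\|x-c\|_\infty\le\Lambda$, so $\|x-c\|_G\le\Lambda^2$. Round $x$ to a nearest integer point $z$, and let $\rho=\|x-z\|_\infty=|x_i-z_i|\le1/2$.

Suppose first that $\rho\ge\Lambda^{-5}$. Take $s=\Lambda^{13}$ and $a=\lfloor sG(x-c)\rfloor+je^i$. As $j$ runs from $0$ to $\Lambda^5$, the value $\langle a,x\rangle$ goes at least once around $\mathbb R/\mathbb Z$ in steps of length $\rho$. So for some $j$ its fractional part lies in $(0,1/2]$. We have $\|a-sG(x-c)\|_*\le\Lambda^6$, and hence $a\in S$. Since $x$ satisfies this cut, $\sigma_E(a)-\langle a,x\rangle\ge1/2$. Now (3) gives $s\delta(x)/2\ge1/4$, so $x$ is deep.

Suppose next that $\rho<\Lambda^{-5}$, so that $\|x-z\|_G<\Lambda^{-4}$. Let $v=G(z-c)$. Then $\|v\|_*\le2\Lambda^2$, and both $\Lambda v$ and $\Lambda\delta(z)$ are integral. There are three cases.

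(i) If $\delta(z)>0$, then $\delta(x)\ge\Lambda^{-1}-3\Lambda^{-4}$, so $x$ is deep.

(ii) If $\delta(z)<0$, take $a=\Lambda v\in S$. By (3) with $s=\Lambda$, we have $\sigma_E(a)<\langle a,z\rangle$, so $\langle a,x-z\rangle\le-1$. This is impossible, because $\|a\|_*\|x-z\|_G\le2/\Lambda$.

(iii) If $\delta(z)=0$, take $a=\Lambda^2v\pm e^i\in S$. By (3) with $s=\Lambda^2$, we have $\sigma_E(a)\le\langle a,z\rangle+1/2$. These two cuts give $\langle v,x-z\rangle\le-\rho\Lambda^{-2}$. Either $x=z$, or $x$ lies between $z$ and $x'=z+\Lambda^{-5}(x-z)/\rho$. The point $x'$ is deep, since
$$\delta(x')=-2\langle v,x'-z\rangle-\|x'-z\|_G^2\ge2\Lambda^{-7}-\Lambda^{-8}.$$

It remains to prove (2). For $a\in S$, let $\tau=\lfloor\sigma_E(a)\rfloor+1-\langle a,c\rangle$. Then $\|a\|_*<\tau\le\|a\|_*+1$, and $\tau^2-\|a\|_*^2$ is an integer multiple of $\Lambda^{-2}$. Hence
$$\tau-\|a\|_*\ge\frac{\Lambda^{-2}}{2\Lambda^{16}+1}\ge\Lambda^{-19}>\theta(\|a\|_*+1).\qquad\square$$

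## 4. CG Closure of an Ellipsoid

We begin with Step 1. Write vectors of $\mathbb R^\nu$ as $a=(y,t,u)$, with $y\in\mathbb R^m$, $t\in\mathbb R$ and $u\in\mathbb R^{\nu-m-1}$. Let $\lambda_1,\dots,\lambda_r$ be integer linear forms in $(y,t)$, where $r\ge m\ge1$ and $\lambda_j=y_j$ for $j\le m$. Assume that the coefficient vector of each form $\lambda_j-t/2$ has squared norm at most $15$. Define
$$Y=\{y\in\mathbb Z^m:\lambda_j(y,1)\in\{0,1\}\text{ for all }j\},\qquad Z=\{0\}\cup\{(y,1,0):y\in Y\},$$
and
$$q(a)=\sum_{j=1}^r\lambda_j(\lambda_j-t)+rt(t-1)+\|u\|^2.$$

**Lemma 4.1** *The quadratic part of $q$ is positive definite, and $q\ge-r/3$. Moreover:*

*(i) $q=0$ on $Z$, and $q\ge1$ on $\mathbb Z^\nu\setminus Z$.*

*(ii) If $q(a)\le1$, then $|t|\le2$ and $\|a\|\le5\sqrt r$.*

*(iii) If $q(a)\le1$ and $\|e\|\le1/(100r)$, then $q(a+e)\le q(a)+1/10$.*

*Proof.* Completing squares gives
$$q(a)+\frac r3=\sum_j\Big(\lambda_j-\frac t2\Big)^2+\frac{3r}4\Big(t-\frac23\Big)^2+\|u\|^2,\tag{4}$$
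which proves the first two assertions.

(i) The function $q$ is integer valued on $\mathbb Z^\nu$. For $t=0$ it equals $\sum_j\lambda_j^2+\|u\|^2$, which vanishes only at $a=0$. For $t=1$ it equals $\sum_j\lambda_j(\lambda_j-1)+\|u\|^2$, which is nonnegative and vanishes exactly when $y\in Y$ and $u=0$. For any other integer $t$, (4) gives $q\ge r$.

(ii) The right side of (4) is at most $4r/3$. Hence $|t-2/3|\le4/3$ and $\|(y-\frac t2\mathbf 1,u)\|\le\sqrt{4r/3}$. It follows that $\|a\|\le\sqrt{4r/3}+\sqrt m+2\le5\sqrt r$.

(iii) The right side of (4) has the form $\|Ta-\tau\|^2$, where $T$ has operator norm at most $4\sqrt r$. So the increase is at most $2\sqrt{4r/3}\cdot4\sqrt r\,\|e\|+16r\|e\|^2<1/10$. $\square$

We turn to Step 3. Let $A\ne0$ be an integer $\mu\times\nu$ matrix with Frobenius norm $\|A\|_F$, and let $b\in\mathbb Z^\mu$. Put
$$V=\{z:Az=b\},\qquad\mathcal K=\{z:\langle a,z\rangle\le0\text{ for all }a\in Z\},$$
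$$J=4\cdot10^4\,r^3\|A\|_F^2,\qquad n=\nu+(J-1)\mu.$$
Write points of $\mathbb R^n$ as $(z,w^1,\dots,w^{J-1})$ and normal vectors as $\omega=(a,k^1,\dots,k^{J-1})$, where $w^j,k^j\in\mathbb R^\mu$. With the convention $k^J=0$, define
$$\bar k=\frac1J\sum_{j=1}^Jk^j,\qquad\pi(\omega)=a+A^T\bar k,\qquad Q(\omega)=q(\pi(\omega))+\frac14\sum_{j=1}^J\|k^j-\bar k\|^2.$$
The last sum vanishes only when all $k^j$ are zero, so the quadratic part of $Q$ is positive definite. Since $Q(0)=0$, the set
$$D=\{\omega:Q(\omega)\le1/2\}$$
is an ellipsoid with $0$ in its interior.

Its polar is a rational ellipsoid. Indeed, if $D=\{\omega:\|\omega-\omega_0\|_H\le1\}$, then $\|\omega_0\|_H<1$ and
$$D^\circ=\{\xi:\xi^T(H^{-1}-\omega_0\omega_0^T)\xi+2\langle\omega_0,\xi\rangle\le1\}.\tag{5}$$

**Proposition 4.1** *Let $\varepsilon=1/(500r^2)$, and suppose that $z^0\in V$ satisfies*

*(C1) $|\langle a,z^0\rangle|\le\varepsilon$ for all $a\in Z$;*

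*(C2) $\|z-z^0\|\le\varepsilon$ for all $z\in\mathcal K\cap V$.*

*Then the ellipsoid $E=p+D^\circ$, where $p=(z^0,0)$, satisfies $\mathrm{CGC}(E)=(\mathcal K\cap V)\times\{0\}$.*

*Proof.* We first compare $Q$ with the gauge $\gamma$ of $D$. Let $t(\omega)$ be the $t$-coordinate of $\pi(\omega)$. Lemma 4.1(ii) and homogeneity give
$$|t(\omega)|\le2\gamma(\omega),\qquad\|\pi(\omega)\|\le5\sqrt r\,\gamma(\omega).\tag{6}$$
Put $\eta=1/(50r)$. The linear part of $Q$ is $-rt(\omega)$. So for $\omega\in D$,
$$Q((1+\eta)\omega)-Q(\omega)=(2\eta+\eta^2)Q(\omega)+(1+\eta)\eta r\,t(\omega)\le\frac1{10}.$$
This has two consequences:
$$Q(\omega)\le\frac25\ \Longrightarrow\ \gamma(\omega)\le\frac1{1+\eta}<1-\varepsilon,\tag{7}$$
$$\gamma(\omega)\le1+\eta\ \Longrightarrow\ Q(\omega)\le\frac35.\tag{8}$$

*The closure is contained in $(\mathcal K\cap V)\times\{0\}$.* For each $i\le\mu$, consider the integer linear forms
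$$w^1_i,\ \dots,\ w^{J-1}_i,\qquad(Az)_i-\sum_{j<J}w^j_i.$$
If $\omega$ is the coefficient vector of one of them, then
$$\pi(\omega)=\frac{A^Te^i}J,\qquad\sum_{j=1}^J\|k^j-\bar k\|^2=1-\frac1J.$$
Lemma 4.1(iii), applied at $0$, gives $Q(\pm\omega)\le1/10+1/4<2/5$. Also $\langle\omega,p\rangle$ is an integer, namely $0$ or $b_i$. By (1) and (7), the cuts of $\pm\omega$ fix the form at this integer. Hence all $w^j$ vanish on the closure, and $Az=b$ holds there.

Now let $\omega=(a,0)$ with $a\in Z$. Then $Q(\omega)=0$, so (1), (7) and (C1) give $\sigma_E(\omega)<1$. Thus $\langle a,z\rangle\le0$ holds on the closure.

*Every point $(z,0)$ with $z\in\mathcal K\cap V$ satisfies every cut.* Let $\omega=(a,k^1,\dots,k^{J-1})\in\mathbb Z^n$.

Suppose first that $\gamma(\omega)>1+\eta$. Since $A(z-z^0)=0$, (6) and (C2) give
$$\langle\omega,(z,0)-p\rangle=\langle\pi(\omega),z-z^0\rangle\le5\sqrt r\,\varepsilon\,\gamma(\omega)\le\frac\eta2\gamma(\omega)\le\gamma(\omega)-1.$$
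Hence $\langle\omega,(z,0)\rangle\le\sigma_E(\omega)-1$, and the cut is satisfied.

Suppose instead that $\gamma(\omega)\le1+\eta$. By (8) and the bound $q\ge-r/3$,
$$q(\pi(\omega))\le\frac35,\qquad\sum_{j=1}^J\|k^j-\bar k\|^2\le4r.$$
So one of the integer vectors $k^1,\dots,k^J$, call it $\kappa$, satisfies $\|\kappa-\bar k\|^2\le4r/J$. The integer vector $a'=a+A^T\kappa$ then satisfies
$$\|a'-\pi(\omega)\|\le\|A\|_F\sqrt{4r/J}=\frac1{100r}.$$
Lemma 4.1(iii) gives $q(a')\le7/10$, so $a'\in Z$ by Lemma 4.1(i). Therefore
$$\langle\omega,(z,0)\rangle=\langle a',z\rangle-\langle\kappa,b\rangle\le-\langle\kappa,b\rangle.$$
The right side is an integer, so it remains to show that it is at most $\sigma_E(\omega)$. By (1),
$$\sigma_E(\omega)+\langle\kappa,b\rangle=\langle a',z^0\rangle+\gamma(\omega).$$
This is clearly nonnegative if $a'=0$. Otherwise $t(\omega)\ge1-1/(100r)$, so $\gamma(\omega)>1/3$ by (6), and it is nonnegative by (C1). $\square$

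The proposition does not require $z^0\in\mathcal K$. This matters because finding a point of $P$ can be hard. We now carry out Step 2.

*Proof of Theorem 2.1.* (i) We may assume that the circuit consists of NAND gates and that each entry of $(\alpha,\beta)$ is written in two's complement with $\phi\ge2$ bits. Let $y_1,\dots,y_m$ be the values of its inputs and gates. Use the following forms:

- $y_j$, for every $j\le m$;
- $y_i+y_j+2y_k-2t$, for every gate $y_k=\mathrm{NAND}(y_i,y_j)$;
- $y_o-t$, where $y_o$ is the output.

They satisfy the assumptions of Lemma 4.1. For Boolean values, $y_i+y_j+2y_k\in\{2,3\}$ holds exactly when $y_k=\mathrm{NAND}(y_i,y_j)$. So $Y$ is the set of accepting computations.

If $y$ encodes $(\alpha,\beta)$, then
$$\langle\alpha,x\rangle-\beta=\sum_{i=1}^my_if_i(x).$$
Here the functions $f_i$ attached to the bits of $\alpha_l$ are $x_l,2x_l,\dots,2^{\phi-2}x_l,-2^{\phi-1}x_l$. Those attached to the bits of $\beta$ are the same with $-1$ in place of $x_l$, and all others are zero.

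Since $P$ is bounded, Cramer's rule gives $\|x\|_\infty\le d!\,2^{\phi d}$ on $P$. We can therefore choose a polynomially bounded integer $\ell\ge1$ such that
$$2^{-\ell}\sum_i|f_i(x)|\le\varepsilon/2\qquad\text{for all }x\in P\cup\{0\}.\tag{9}$$
Let $\nu=m+1+\ell$, and define
$$z(x)=\big(2^{-\ell}f_1(x),\dots,2^{-\ell}f_m(x);\ 0;\ 2^{1-\ell},2^{2-\ell},\dots,1\big).$$
The image $V$ of this injective affine map is defined by $\mu=\nu-d$ equations, each of the form $z_i=0$, $z_i=\pm2z_j$ or $z_\nu=1$. Thus $\|A\|_F^2\le5\nu$, so $J$ and $n$ are polynomially bounded.

For $y\in Y$ we have $\langle(y,1,0),z(x)\rangle=2^{-\ell}(\langle\alpha,x\rangle-\beta)$. Hence $\mathcal K\cap V=z(P)$. By (9), conditions (C1) and (C2) hold with $z^0=z(0)$. Proposition 4.1 and (5) give, in polynomial time, a rational ellipsoid whose closure is $z(P)\times\{0\}$.

Finally, for each $l\le d$, one coordinate of $z(x)$ equals $2^{-\ell}x_l$. Add $2^\ell$ times this coordinate to $w^1_l$, which exists because $\mu\ge d$. Then move these $d$ coordinates of $w^1$ to the front. This unimodular map puts the closure in the required form.

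(ii) By Proposition 3.1, cuts whose entries have polynomially many bits define the closure. Among inputs of that length, let the circuit accept $(\alpha,\beta)$ exactly when $\sigma_E(\alpha)<\beta+1$. Equivalently, $\tau=\beta+1-\langle\alpha,c\rangle$ must satisfy $\tau>0$ and $\tau^2>\alpha^TG^{-1}\alpha$, which can be tested in polynomial time. Every accepted inequality is valid for the closure, and all cuts from $S$ are accepted. $\square$

## 5. CG Closures of Balls and Smooth Convex Bodies

In this section $E=\{x\in\mathbb R^n:\|x-c\|_G\le1\}$ is any rational ellipsoid. We take $\Lambda$, $S$ and $\theta$ from Section 3 and put
$$E^+=\{x:\|x-c\|_G\le1+\theta\}.$$
The following lemma is an approximate form of the usual lifting of CG cuts from a face; compare [20] and [6, Proposition 5.3].

**Lemma 5.1** *Let $K\subseteq\mathbb R^n\times\mathbb R^k$ be a convex body, with points written $(x,t)$. Suppose that $K_0=\{x:(x,0)\in K\}$ satisfies $E\subseteq K_0\subseteq E^+$, and that $t_i<\theta/k$ on $K$ for every $i$. Then $\mathrm{CGC}(E)\times\{0\}$ is a face of $\mathrm{CGC}(K)$. If $|t_i|<\theta/k$ on $K$ for every $i$, then it is all of $\mathrm{CGC}(K)$.*

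*Proof.* The inequalities $t_i\le0$ are CG cuts, and under the last hypothesis so are $t_i\ge0$. It therefore suffices to show that
$$\mathrm{CGC}(K)\cap\{t=0\}=\mathrm{CGC}(E)\times\{0\}.$$
The inclusion $\supseteq$ holds because $\sigma_K(a,s)\ge\sigma_E(a)$ for all $a$ and $s$.

For the other inclusion, fix $a\in S$. The minimax theorem gives $\inf_{s\in\mathbb R^k}\sigma_K(a,s)=\sigma_{K_0}(a)$. Rounding $s$ up to an integer vector increases $\sigma_K(a,s)$ by at most $\sum_i\sigma_K(0,e^i)$, which is less than $\theta$. So some $s\in\mathbb Z^k$ satisfies
$$\sigma_K(a,s)\le\sigma_{E^+}(a)+\theta=\sigma_E(a)+\theta(\|a\|_*+1).$$
By (2), the cut of $(a,s)$ implies $\langle a,x\rangle\le\lfloor\sigma_E(a)\rfloor$ when $t=0$. These inequalities define $\mathrm{CGC}(E)$. $\square$

**Proposition 5.1** *One can find in polynomial time a positive integer $N$ and a unimodular map $\Phi$ of $\mathbb R^{n+1}$ such that $\Phi(\mathrm{CGC}(E)\times\{0\})$ is a face of $\mathrm{CGC}(B(n+1,N))$.*

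*Proof.* Define the integers
$$M=\Lambda^2+4\Lambda^2/\theta,\qquad\rho=M+2\Lambda^2,\qquad L=\rho^2/\theta.$$
Write $G=T^TT$ with $T$ lower triangular. The entries of $T$ are signed square roots of rationals found by Gaussian elimination. We can thus compute an integer lower triangular matrix $\hat T$ whose entries are within $1$ of those of $MT$. Put
$$U=I_{n+1}+\begin{pmatrix}0&0\\ \hat T&0\end{pmatrix},$$
where $\hat T$ occupies the last $n$ rows and the first $n$ columns. This matrix is lower triangular with unit diagonal, so it is unimodular. Since $\|U(x,0)-(0,MTx)\|\le(n+1)\|x\|\le\Lambda^2\|x\|_G$, we have
$$(M-\Lambda^2)\|x\|_G\le\|U(x,0)\|\le(M+\Lambda^2)\|x\|_G.\tag{10}$$

Let $v$ be the last row of $U^{-1}$, so that $\langle v,U(x,t)\rangle=t$. By rounding, find $z\in\mathbb Z^{n+1}$ with $\|U(c,0)+z\|\le\Lambda$. Define
$$\Phi(x,t)=U(x,t)+z+Lv,\qquad N=\rho^2+2L\langle z,v\rangle+L^2\|v\|^2.$$
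Expanding the square shows that $\|\Phi(x,t)\|^2\le N$ defines the set
$$K=\{(x,t):\|U(x,t)+z\|^2+2Lt\le\rho^2\}.$$
On $K$ we have $t\le\rho^2/(2L)=\theta/2$. By (10), $E\subseteq K_0$, which also shows that $N>0$. Again by (10), every $x\in K_0$ satisfies
$$\|x-c\|_G\le\frac{M+3\Lambda^2}{M-\Lambda^2}=1+\theta.$$
Lemma 5.1 now applies with $k=1$. $\square$

For general smooth bodies we need two more facts. The first is proved in the appendix.

**Lemma 5.2** *For every singular real square matrix $X$ there are unimodular matrices $U_M$, indexed by real $M>0$, such that $U_M/M\to X$ as $M\to\infty$.*

**Theorem 5.1 (Weyl [24])** *Let $p_1,\dots,p_k$ be real polynomials. Suppose that every nontrivial integer combination of them has an irrational coefficient other than the constant term. Then the points $(p_1(j),\dots,p_k(j))$, $j\in\mathbb N$, are dense modulo $\mathbb Z^k$.*

**Proposition 5.2** *Let $C\subseteq\mathbb R^{n+1}$ be a convex body with $C^2$ boundary. There is $R_0$ such that, for all $R\ge R_0$ and all $h$, some unimodular image of $\mathrm{CGC}(E)\times\{0\}$ is a face of $\mathrm{CGC}(RC+h)$.*

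*Proof.* We describe an open set of suitable paraboloids and then show that unimodular images of $RC+h$ approach one of them.

*Suitable paraboloids.* For a positive definite matrix $W$ and an apex $(o,\tau)\in\mathbb R^n\times\mathbb R$, put
$$F_{o,\tau}(x,t)=t-\tau+\|x-o\|_W^2.$$
Let $\Sigma=(\mathrm{bd}(E^+)\times[0,\theta])\cup(E^+\times\{\theta\})$, and consider the condition
$$F_{o,\tau}<0\text{ on }E\times\{0\},\qquad F_{o,\tau}>0\text{ on }\Sigma.\tag{11}$$
It is open in $(W,o,\tau)$, and it holds for $W=\frac\theta2G$, $o=c$ and $\tau=\frac\theta2(1+\theta)$.

Perturb $W$ slightly, keeping (11), so that $1$ and the entries of the first column of $\Gamma=(2W)^{-1}$ are linearly independent over $\mathbb Q$. Fix this $W$. Then (11) holds for a nonempty open set of apexes.

*Obtaining the shape.* Let $\xi_0$ be a point of $C$ farthest from the origin. All principal curvatures at $\xi_0$ are positive. Near $\xi_0$, write $C=\{f\le0\}$, where $f$ is $C^2$, the gradient $u=\nabla f(\xi_0)$ has norm one, and $H=\nabla^2f(\xi_0)$ is positive definite on $u^\perp$.

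Choose a square matrix $X$ whose first $n$ columns form a basis of $u^\perp$, whose last column is zero, and for which
$$\tfrac12\langle X(x,t),HX(x,t)\rangle=\|x\|_W^2.$$
Take $U_M$ from Lemma 5.2, and let $v_M$ be the last row of $U_M^{-1}$. Up to sign, $v_M$ is the vector of cofactors of the first $n$ columns of $U_M$. After changing the sign of the last column where necessary, we have $v_M/M^n\to\Delta u$ for some $\Delta>0$.

Let $\xi_M$ maximize $\langle v_M,\cdot\rangle$ over $C$. Since $\xi_0$ is the unique maximizer of $\langle u,\cdot\rangle$, we have $\xi_M\to\xi_0$. Hence $\nabla f(\xi_M)=s_Mv_M$ for large $M$, where $s_M\Delta M^n\to1$.

Given $R$, choose $M$ by $R=\Delta M^{n+2}$. Then $M/R\to0$ and $Rs_M/M^2\to1$. Since $\langle v_M,U_M(x,t)\rangle=t$, Taylor's theorem gives
$$\frac{R^2}{M^2}\,f\Big(\xi_M+\frac{U_M(x,t)}R\Big)\longrightarrow t+\|x\|_W^2\qquad(R\to\infty),\tag{12}$$
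uniformly on bounded sets.

*Positioning the apex.* Suppose that the proposition fails for a sequence of pairs $(R,h)$ with $R\to\infty$. Let $K_R$ be the integer translate of $U_M^{-1}(RC+h)$ in which the image of $\xi_M$ lies in $[0,1)^{n+1}$. Pass to a subsequence along which this image converges to a point $(o,\tau)$. By (12), on every bounded set, $K_R$ is eventually described by an inequality $F_R\le0$, where $F_R\to F_{o,\tau}$ uniformly.

For $j\in\mathbb N$, apply the unimodular shear $(x,t)\mapsto(x,t+jx_1)$. Completing the square shows that $F_{o,\tau}(x,t)=F_{o',\tau'}(x,t+jx_1)$, where
$$(o',\tau')=\Big(o+j\Gamma e^1,\ \tau+jo_1+\frac{j^2}2\Gamma_{11}\Big).$$
By the choice of $W$ and Theorem 5.1, these apexes are dense modulo $\mathbb Z^{n+1}$. So, after applying one fixed shear and one fixed integer translation to all $K_R$, we may assume that the limit function satisfies (11).

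For large $R$ in the subsequence, $K_R$ then contains $E\times\{0\}$ and misses $\Sigma$. The set $K_R\cap\{t\ge0\}$ is convex and contains $(c,0)$, so it lies in $E^+\times[0,\theta)$. Lemma 5.1 shows that $\mathrm{CGC}(E)\times\{0\}$ is a face of $\mathrm{CGC}(K_R)$, a contradiction. $\square$

The remaining two theorems now follow.

*Proof of Theorem 2.2.* Apply Proposition 5.1 to the ellipsoid of Theorem 2.1(i). $\square$

*Proof of Theorem 2.3.* Let $E$ be the ellipsoid that Theorem 2.1(i) gives for $P$.

(i) For every $k\ge1$, Lemma 5.1 shows that the rational ellipsoid
$$\{(x,t):\|x-c\|_G^2+(2k/\theta)^2\|t\|^2\le1,\ t\in\mathbb R^k\}$$
has closure $\mathrm{CGC}(E)\times\{0\}$. So suitable ellipsoids exist in every dimension at least $\dim E$. Apply Proposition 5.2 to the one of dimension $\dim C-1$.

(ii) We use Dvoretzky's theorem for bodies that need not be symmetric [17]. Given $e\in\mathbb N$ and $\theta>0$, every convex body of sufficiently large dimension has an $e$-dimensional section lying between two concentric balls whose radii have ratio $1+\theta$. Take $e=\dim E$, and apply an affine bijection that sends the inner ball to $E\times\{0\}$. Then shrink the remaining coordinates until the last hypothesis of Lemma 5.1 holds. $\square$

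## Appendix A. Omitted Proofs

*Proof of Lemma 5.2.* The distance from $X$ to the set $\{U/M:U\text{ unimodular}\}$ is $1$-Lipschitz in $X$, and rational singular matrices are dense among singular matrices. So we may assume that $X$ is rational.

The Smith normal form, followed by a cyclic permutation of columns, gives $X=U'X'U''$, where $U'$ and $U''$ are unimodular and $X'$ is strictly upper triangular. Take $U_M=U'(I+\lfloor MX'\rfloor)U''$, rounding entrywise. $\square$

*Proof of Corollary 2.1.* (i) and (ii). By Proposition 3.1, one cut of polynomial size certifies that a point lies outside the closure. By Helly's theorem, at most $n+1$ such cuts certify that the closure is empty.

For hardness, take a Boolean formula and let $d=1$. Consider a circuit that always accepts $x\le0$ and $-x\le0$, accepts $x\le-1$ when the certificate satisfies the formula, and accepts nothing else. It describes $\emptyset$ if the formula is satisfiable and $\{0\}$ otherwise. Theorem 2.1(i) proves (i). Testing the image of $0$ under the map of Theorem 2.2 proves (ii).

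(iii) Göös, Jain and Watson [14] construct graphs on $m$ vertices, for infinitely many $m$, whose stable set polytopes have extension complexity $2^{\Omega(m/\log m)}$. Apply Lemma 4.1 with $\nu=m+1$, using the forms $y_i$ for vertices and $y_i+y_j$ for edges. Then $Y$ consists of the incidence vectors of the stable sets.

Let $D=\{q\le1/2\}$ and $E=D^\circ$. By (1), the cut of $a$ has right side $0$ if $a\in Z$, and a positive right side otherwise. Finitely many cuts define the closure. So its cone of feasible directions at $0$ is $\mathcal K$, the polar of the cone over the stable set polytope.

Thus $0$ is a vertex. The slack matrix of its vertex figure is the transpose of the slack matrix of the stable set polytope, up to positive scaling of rows and columns. Extension complexity equals the nonnegative rank of the slack matrix [25], so these two polytopes have the same extension complexity. Taking sections or faces does not increase extension complexity, and a vertex figure is a section. Proposition 5.1 gives the result with $n=m+2$. $\square$

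*Verification of Example 2.1.* After a unimodular map, we may suppose that the triangle itself is a face of $\mathrm{CGC}(E)$. Each edge is induced by a CG cut. The restriction of this cut to the plane of the triangle is a positive integer multiple of $-x_1\le0$, $-x_2\le0$ or $x_1+x_2\le4$.

Points of $E$ violate any CG cut by less than $1$. So the section of $E$ by this plane contains the triangle and lies in the triangle $\{x_1,x_2\ge-1,\ x_1+x_2\le5\}$. The areas of the two triangles have ratio $49/16$. However, a triangle containing an ellipse has at least four times the area of any triangle contained in it, as one sees by mapping the ellipse to a disc. This is a contradiction. $\square$

*Verification of Example 2.2.* Fix $j\in\mathbb N$. Given a full-dimensional rational simplicial polytope $P$, choose $R\ge j$ such that $RP$ is integral. Suppose that $C$ contains $P$ in its interior and is close enough to $P$ in the Hausdorff metric. Then every facet inequality of $RP$ is a CG cut of $RC$, so $\mathrm{CGC}(RC)=RP$.

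Such polytopes $P$ are dense among convex bodies. Hence the bodies $C$ for which $\mathrm{CGC}(RC)$ is simplicial for some $R\ge j$ contain a dense open set. Klee [16] proved that the strictly convex bodies with $C^1$ boundary form a residual set. By the Baire category theorem, one of them has the required property for every $j$. $\square$

## References

[1] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Mathematics of Operations Research **26** (2001), 193–205.

[2] L. J. Billera and A. Sarangarajan, *All 0-1 polytopes are traveling salesman polytopes*, Combinatorica **16** (1996), 175–188.

[3] G. Braun and S. Pokutta, *A short proof for the polyhedrality of the Chvátal-Gomory closure of a compact convex set*, Operations Research Letters **42** (2014), 307–310.

[4] V. Chvátal, *Edmonds polytopes and a hierarchy of combinatorial problems*, Discrete Mathematics **4** (1973), 305–337.

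[5] G. Cornuéjols and Y. Li, *Deciding emptiness of the Gomory-Chvátal closure is NP-complete, even for a rational polyhedron containing no integer point*, Proceedings of IPCO 2016, 387–397.

[6] D. Dadush, S. S. Dey, and J. P. Vielma, *The Chvátal-Gomory closure of a strictly convex body*, Mathematics of Operations Research **36** (2011), 227–239.

[7] D. Dadush, S. S. Dey, and J. P. Vielma, *On the Chvátal-Gomory closure of a compact convex set*, Mathematical Programming **145** (2014), 327–348.

[8] J. A. De Loera and S. Onn, *All linear and integer programs are slim 3-way transportation programs*, SIAM Journal on Optimization **17** (2006), 806–821.

[9] S. S. Dey and J. P. Vielma, *The Chvátal-Gomory closure of an ellipsoid is a polyhedron*, Proceedings of IPCO 2010, 327–340.

[10] M. Deza and M. Laurent, *Geometry of cuts and metrics*, Springer, 1997.

[11] J. Dunkel and A. S. Schulz, *The Gomory-Chvátal closure of a nonrational polytope is a rational polytope*, Mathematics of Operations Research **38** (2013), 63–91.

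[12] F. Eisenbrand, *On the membership problem for the elementary closure of a polyhedron*, Combinatorica **19** (1999), 297–300.

[13] R. E. Gomory, *Outline of an algorithm for integer solutions to linear programs*, Bulletin of the American Mathematical Society **64** (1958), 275–278.

[14] M. Göös, R. Jain, and T. Watson, *Extension complexity of independent set polytopes*, SIAM Journal on Computing **47** (2018), 241–269.

[15] R. M. Karp and C. H. Papadimitriou, *On linear characterizations of combinatorial optimization problems*, SIAM Journal on Computing **11** (1982), 620–632.

[16] V. Klee, *Some new results on smoothness and rotundity in normed linear spaces*, Mathematische Annalen **139** (1959), 51–63.

[17] D. G. Larman and P. Mani, *Almost ellipsoidal sections and projections of convex bodies*, Mathematical Proceedings of the Cambridge Philosophical Society **77** (1975), 529–546.

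[18] A. Paz and C. P. Schnorr, *Approximating integer lattices by lattices with cyclic factor groups*, Proceedings of ICALP 1987, 386–393.

[19] T. Rothvoss, *The matching polytope has exponential extension complexity*, Journal of the ACM **64** (2017), Article 41.

[20] A. Schrijver, *On cutting planes*, Annals of Discrete Mathematics **9** (1980), 291–296.

[21] M. Schymura, I. Seidel, and S. Weltge, *Lifts for Voronoi cells of lattices*, Discrete & Computational Geometry **70** (2023), 845–865.

[22] N. J. A. Sloane, V. A. Vaishampayan, and S. I. R. Costa, *A note on projecting the cubic lattice*, Discrete & Computational Geometry **46** (2011), 472–478.

[23] L. Wei, T. Xu, and K. Yu, *On the Chvátal-Gomory closure of integer quadratic programs*, arXiv:2610.34053, 2026.

[24] H. Weyl, *Über die Gleichverteilung von Zahlen mod. Eins*, Mathematische Annalen **77** (1916), 313–352.

[25] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, Journal of Computer and System Sciences **43** (1991), 441–466.
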